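\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of Uniform Consistency\\ for Spatially Correlated Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
ABSTRACT
\end{center}
{\small
This paper concerns the local linear estimator of the cross-covariance surface of sparsely observed, spatially correlated curves. Liu, Ray and Hooker obtained the uniform rate $O_p(|N(\Delta)|^{-1/2}h_G^{-2})$, where $N(\Delta)$ is the set of location pairs at separation $\pm\Delta$ and $h_G$ is the bandwidth. We give a short, self-contained proof. Testing the normal equations against the error of the fitted plane gives one inequality, which controls the bias, the random error and the effect of the estimated mean together. The theorem follows by using this inequality twice. The proof needs no explicit formula for the smoother, no expansion of densities and no uniform Slutsky theorem. It holds up to the boundary of the time domain and also covers the Gaussian kernel.
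}

\section{Introduction}\label{sec:intro}

In many applications of functional data analysis, each curve is seen at only a few random times and with measurement error. The mean and covariance functions are then estimated by pooling all observations and smoothing them. Uniform error bounds for these smoothers are the starting point for the theory of functional principal components.

For independent curves, \citet{YMW} gave uniform rates for local linear smoothers. Sharper results under other conditions are due to \citet{HMW} and \citet{LH}. For correlated curves, \citet{PP} studied the $L^2$ risk of a kernel method. \citet{LRH}, referred to below as LRH, introduced the SPACE method, which estimates one cross-covariance surface for each spatial separation. Their main theorem, Theorem $1^*$, says that the rate of \citet{YMW} persists under two summability conditions on covariances. \citet{RP} proved a rate of the same form for functional time series under cumulant conditions. More recently, \citet{ZL} and \citet{HD} analyzed spline estimators for spatial data. The latter obtain sharper uniform rates, but for different estimators and under concentration assumptions.

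The closest proofs are those of \citet{YMW}, LRH and \citet{RP}, and they follow a common plan. The least squares problem is solved explicitly. The limit of each kernel average in the solution is computed, and its fluctuation is bounded by Fourier inversion. The pieces are then recombined by a uniform version of Slutsky's theorem. This is done for the mean and again for the covariance, where a further step replaces the true mean by its estimate.

In this paper, we keep the Fourier step and replace the rest by one inequality. Let $q$ be the fitted plane minus the tangent plane of the target. The residuals are orthogonal to $q$. In this identity one side is bounded below by a multiple of $|q|^2$, while the other is at most $|q|$ times the desired rate. Dividing by $|q|$ finishes the argument. The least squares problem is never solved, and no kernel average needs to have a limit.

The ingredients are classical. The Fourier step goes back to \citet{Parzen} and was used for regression with dependent data by \citet{Bierens}. \citet{RP} apply it, as we do, to the kernel multiplied by monomials. Combining polynomial reproduction with a lower bound on the local Gram matrix is standard \citep[Section 1.6]{Tsybakov}. Testing against the error is the idea behind the basic inequality for least squares \citep{vdG} and Strang's first lemma for finite elements \citep{Ciarlet}. Our contribution is to arrange these ideas so that a single lemma yields the whole theorem.

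Section \ref{sec:model} describes the model and the estimators. Section \ref{sec:asymptotic} lists the conditions and states the theorem, and Section \ref{sec:conclusion} concludes. The complete proof occupies Appendices \ref{app:consistency} and \ref{app:lemma}. Appendix \ref{app:fewer} is a supplement that weakens the dependence condition.

\section{Spatial Functional Data Model}\label{sec:model}

In this section, we recall the setting of LRH. The time interval is rescaled to $\T=[0,1]$, and $\|\cdot\|_\infty$ is the supremum norm on $\T$ or $\T^2$.

\subsection{Sampling Scheme}

At $N$ distinct spatial locations we observe
\[
 Y_{ik}=X_i(T_{ik})+\epsilon_{ik},\qquad i=1,\dots,N,\quad k=1,\dots,n_i .
\]
The errors $\epsilon_{ik}$ are i.i.d.\ with mean zero and variance $\sigma^2$. The times $T_{ik}$ are i.i.d.\ with density $f$, and the counts $n_i$ are i.i.d.\ copies of a positive integer variable $N^*$. Curves, errors, times and counts form four independent families. The curves $X_i$ are continuous and have a common law with mean $\mu$ and covariance $G$, but they may depend on one another.

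Fix a separation vector $\Delta$. Let $N(\Delta)$ be the set of ordered pairs $(i,j)$ of locations separated by $\Delta$ or $-\Delta$. Spatial stationarity means that
\[
 \Cov(X_i(s),X_j(t))=G_\Delta(s,t)\qquad\text{for all }(i,j)\in N(\Delta).
\]
Write $M=|N(\Delta)|$. A location has at most two partners, so $M\le 2N$.

\subsection{Mean and Cross-Covariance Smoothers}

Let $d\in\{1,2\}$. Given points $U_a\in\T^d$, responses $Z_a$, a kernel $\kappa_d$ and a bandwidth $h$, the local linear smoother at $x\in\T^d$ is $\beta(0)$, where the affine function $\beta$ minimizes
\begin{equation}\label{eq:ls}
 \sum_a\kappa_d(u_a)\{Z_a-\beta(u_a)\}^2,\qquad u_a=(U_a-x)/h .
\end{equation}
If there are several minimizers, any of them may be taken.

The estimate $\hat\mu$ is the smoother of the responses $Y_{ik}$ at the points $T_{ik}$, with bandwidth $h_\mu$. The estimate $\widehat G_\Delta$ is the smoother, with bandwidth $h_G$, of the raw cross-covariances
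\begin{equation}\label{eq:raw}
 D_a=\{Y_{ik}-\hat\mu(T_{ik})\}\{Y_{jl}-\hat\mu(T_{jl})\}
 \quad\text{at the points}\quad U_a=(T_{ik},T_{jl}).
\end{equation}
Here $a=(i,j,k,l)$ ranges over $(i,j)\in N(\Delta)$, $k\le n_i$ and $l\le n_j$. LRH define this smoother for $\Delta\ne0$. We also allow $\Delta=0$, in which case terms with $k=l$ are omitted throughout, as in \citet{YMW}.

\section{Asymptotic Properties of the Smoothers}\label{sec:asymptotic}

Theorem $1^*$ of LRH assumes (A1.1)--(A4) and (B1.1)--(B2.2b) of \citet{YMW}, together with two dependence conditions. We first write out the parts that we use, and then state the result.

\subsection{Conditions}

\begin{description}
\item[(S)] The density $f$ lies between two positive constants. The functions $\mu$, $G$ and $G_\Delta$ are twice continuously differentiable.
\item[(M)] $EY_{ik}^4<\infty$, $P(N^*>1)>0$ and $E(N^*)^2<\infty$. If $\Delta=0$, then $E(N^*)^4<\infty$.
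\item[(K)] Each $\kappa_d$ is a continuous, compactly supported probability density with an integrable Fourier transform. It has positive mass on every orthant of $\mathbb R^d$.
\item[(H)] $h_\mu\to0$, $Nh_\mu^4\to\infty$, $Nh_\mu^6=O(1)$, and $h_G\to0$, $Mh_G^6\to\infty$, $Mh_G^8=O(1)$.
\item[(D1)] Let $Q_i=\sum_k e^{\ii\omega T_{ik}}\psi(T_{ik},Y_{ik})$, where $\psi(t,y)$ is $1$ or $y$. Then
\[
 \sum_{i\ne j}\Cov(Q_i,Q_j)\le CN .
\]
\item[(D2)] Let $Q_{ij}=\sum_{k,l}e^{\ii\omega\cdot(T_{ik},T_{jl})}\theta(T_{ik},T_{jl},Y_{ik},Y_{jl})$, where $\theta(t_1,t_2,y_1,y_2)$ is
\[
 1,\qquad \{y_1-\mu(t_1)\}\{y_2-\mu(t_2)\},\qquad\text{or}\qquad 1+|y_1|+|y_2| .
\]
Then, summing over distinct elements of $N(\Delta)$,
\[
 \sum_{(i,j)\ne(i',j')}\Cov(Q_{ij},Q_{i'j'})\le CM .
\]
\end{description}
Covariances of complex variables are Hermitian, so both sums are real. The following comments relate this list to the hypotheses of LRH.

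\emph{Dependence.} The constant $C$ does not depend on $N$ or $\omega$. LRH write only that the normalized sums are finite, but their proof uses this uniform bound. They state (D1) and (D2) for generic test functions, whereas we need only the five listed. The last one is Lipschitz, square integrable and free of the time arguments. Appendix \ref{app:fewer} shows that it can also be deleted, which leaves only the constants and the responses themselves.

\emph{Smoothness.} We take the smoothness of the model to mean the differentiability in (S). This is how (B1.2) and (B1.3) enter the earlier proof, whose bias expansion differentiates the conditional moments twice. Nothing else is required of the joint densities, and $f$ need not be continuous.

\emph{Moments.} For $\Delta\ne0$, the second moment of $N^*$ is already implicit in (D2). Indeed, for $\theta=1$ and $\omega=0$, one term of the sum is $\Cov(Q_{ij},Q_{ji})=\Var(n_in_j)$. For $\Delta=0$, the fourth moment is what makes $\Var(Q_{ii})$ finite, which the earlier proof needs as well.

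\emph{Kernels.} An integrable function with an integrable Fourier transform has a continuous version, and this is the version to which Fourier inversion applies. The orthant condition holds for $\kappa_1$ because a kernel of order $(0,2)$ has mean zero. If it failed for $\kappa_2$, every weight in \eqref{eq:ls} would vanish at one corner of $\T^2$, and the estimator would be undetermined there.

\subsection{Uniform Convergence Rate}

\begin{theorem}[Theorem $1^*$ of LRH]\label{thm:main}
Under (S), (M), (K), (H), (D1) and (D2),
\[
 \sup_{s,t\in\T}\bigl|\widehat G_\Delta(s,t)-G_\Delta(s,t)\bigr|
 =O_p\left(\frac1{\sqrt{|N(\Delta)|}\,h_G^2}\right).
\]
\end{theorem}

The proof, given in Appendices \ref{app:consistency} and \ref{app:lemma}, shows slightly more. The kernels may also be Gaussian, as in the implementation of SPACE. Moreover, if (H) is relaxed to $h_\mu,h_G\to0$, $Nh_\mu^2\to\infty$ and $Mh_G^4\to\infty$, then
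\begin{equation}\label{eq:general}
 \|\widehat G_\Delta-G_\Delta\|_\infty
 =O_p\left(\frac1{\sqrt M\,h_G^2}+h_G^2+\frac1{\sqrt N\,h_\mu}+h_\mu^2\right).
\end{equation}

\section{Conclusion}\label{sec:conclusion}

The uniform rate for the SPACE cross-covariance estimator follows from one stability property of local least squares. Spatial dependence enters only through a variance bound for trigonometric sums. The estimated mean enters only through the size of its error, so its dependence on the data needs no analysis. Since the argument uses a lower bound for the local quadratic form and never its limit, interior and boundary points are treated alike.

\appendix
\section*{Appendix}

\section{Proof of Consistency}\label{app:consistency}

We state one lemma and apply it twice. Consider a finite random family of points $U_a\in\T^d$ and a nonrandom normalization $m\to\infty$. We say that real random variables $V=(V_a)$ have \emph{profile} $v$ if $\|v\|_\infty=O_p(1)$ and
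\[
 F_V(\omega)=\frac1m\sum_aV_ae^{\ii\omega\cdot U_a}-\int_{\T^d}v(y)e^{\ii\omega\cdot y}\,dy
 \quad\text{satisfies}\quad \sup_\omega E|F_V(\omega)|=O(m^{-1/2}).
\]
The function $v$ may be random, although this is used only in Appendix \ref{app:fewer}.

\begin{lemma}\label{lem}
Let $\kappa_d$ satisfy (K) or be Gaussian, and suppose that $h\to0$ and $r=1/(\sqrt m\,h^d)\to0$. Fix $g\in C^2(\T^d)$ and a function $w$ lying between two positive constants. Suppose that $1$, $Z$ and $B$ have profiles $w$, $gw$ and $b$. If $|\widehat Z_a-Z_a|\le\eta B_a$ for all $a$, where $\eta\ge0$ may be random, then the smoother $\hat g$ of the responses $\widehat Z_a$ satisfies
\[
 \|\hat g-g\|_\infty=O_p(1)\,(r+h^2+\eta).
\]
\end{lemma}

The lemma is proved in Appendix \ref{app:lemma}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Profiles.} The data fall into $L$ blocks: $L=N$ locations for the mean, and $L=M$ location pairs for the cross-covariance. The size $\nu$ of a block depends only on the counts, and (M) gives $E\nu>0$ and $E\nu^2<\infty$. Put $m=L\,E\nu$. Each point $U_a$ has density $w$, where $w=f$ in the first case and $w(s,t)=f(s)f(t)$ in the second.

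Let $V_a$ be the values of a test function from (D1) or (D2). Their second moments are bounded by (M). Conditioning on the counts and using the Cauchy--Schwarz inequality, each block sum $Q=\sum V_ae^{\ii\omega\cdot U_a}$ satisfies
\begin{equation}\label{eq:block}
 E|Q|^2\le E\nu^2\,\sup_aEV_a^2=O(1).
\end{equation}
By (D1) or (D2), the total of the $L$ block sums therefore has variance $O(m)$, uniformly in $\omega$. Its mean is $m\int v(y)e^{\ii\omega\cdot y}dy$, where $v(y)=E(V_a\mid U_a=y)\,w(y)$. For the five test functions in turn, this conditional mean is
\[
 1,\qquad\mu(t),\qquad1,\qquad G_\Delta(s,t),\qquad 1+E|X_1(s)+\epsilon_{11}|+E|X_1(t)+\epsilon_{11}| .
\]
All five are bounded, since $\mu$, $G$ and $G_\Delta$ are. Hence $V$ has profile $v$.

\emph{Mean.} Lemma \ref{lem} with $d=1$, $g=\mu$, $\widehat Z=Z=Y$, $B=0$ and $\eta=0$ gives
\[
 \delta:=\|\hat\mu-\mu\|_\infty=O_p\bigl(1/(\sqrt N\,h_\mu)+h_\mu^2\bigr).
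\]

\emph{Cross-covariance.} Put $Z_a=\{Y_{ik}-\mu(T_{ik})\}\{Y_{jl}-\mu(T_{jl})\}$ and $B_a=1+|Y_{ik}|+|Y_{jl}|$. Expanding \eqref{eq:raw},
\begin{equation}\label{eq:plug}
 |D_a-Z_a|\le\delta\bigl\{|Y_{ik}-\mu(T_{ik})|+|Y_{jl}-\mu(T_{jl})|+\delta\bigr\}\le\eta B_a,
\end{equation}
where $\eta=\delta(1+2\|\mu\|_\infty+\delta)$. Lemma \ref{lem} with $d=2$, $g=G_\Delta$ and $\widehat Z=D$ now gives \eqref{eq:general}. By (H) and $M\le2N$, the last three terms of \eqref{eq:general} are $O(M^{-1/4})$. Finally, $M^{-1/4}=O(1/(\sqrt M\,h_G^2))$ because $Mh_G^8=O(1)$.
\end{proof}

\section{Proof of Lemma \ref{lem}}\label{app:lemma}

\begin{proof}
Write $\kappa=\kappa_d$. For a polynomial $p$, let $|p|$ be the sum of the absolute values of its coefficients, so that $|pq|\le|p|\,|q|$. For $x\in\T^d$, define
\[
 S_x(p,V)=\frac1{mh^d}\sum_a(p\kappa)\Bigl(\frac{U_a-x}h\Bigr)V_a,\qquad
 I_x(p,v)=\int_{x+hu\in\T^d}(p\kappa)(u)\,v(x+hu)\,du .
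\]
Below, $c$ and $C$ are positive constants that do not depend on $x$, $m$ or the data.

\emph{Step 1: sums are close to integrals.} Every monomial $p$ admits a representation $(p\kappa)(u)=\int e^{\ii\omega\cdot u}k_p(\omega)\,d\omega$ with $k_p$ integrable. This is clear for Gaussian $\kappa$. Under (K), write $p\kappa=(p\chi)\kappa$, where $\chi$ is smooth, compactly supported and equal to $1$ on the support of $\kappa$. Both factors have integrable Fourier transforms, and we convolve them. Substituting the representation,
\[
 S_x(p,V)-I_x(p,v)=h^{-d}\int e^{-\ii\omega\cdot x/h}F_V(\omega/h)\,k_p(\omega)\,d\omega .
\]
The modulus is at most $h^{-d}\int|F_V(\omega/h)|\,|k_p(\omega)|\,d\omega$, which is free of $x$ and has expectation $O(r)$. Let $R$ be the sum of these bounds over $V\in\{1,Z,B\}$ and the monomials of degree at most two. Then $R=O_p(r)$, and for these three $V$,
\begin{equation}\label{eq:compare}
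 |S_x(p,V)-I_x(p,v)|\le R\,|p|\qquad\text{for all $x$ and all $p$ of degree at most two.}
\end{equation}
In particular, $p$ may depend on $x$ and on the data.

\emph{Step 2: a lower bound.} Choose $A$ such that $\kappa$ has positive mass on each of the $2^d$ cubes $J$ into which the coordinate hyperplanes cut $[-A,A]^d$. A nonzero affine function $q$ vanishes only on a null set, so each form $\int_J\kappa q^2$ is positive definite. Once $hA\le1/2$, every $x\in\T^d$ has a cube $J$ with $x+hJ\subset\T^d$. Since $w$ is bounded below, $I_x(q^2,w)\ge c|q|^2$. By \eqref{eq:compare},
\begin{equation}\label{eq:lower}
 S_x(q^2,1)\ge(c-R)|q|^2\qquad\text{for all $x$ and all affine $q$.}
\end{equation}

\emph{Step 3: the normal equation.} Let $\beta$ be the affine function fitted at $x$, let $\tau(u)=g(x)+h\nabla g(x)\cdot u$, and put $q=\beta-\tau$. Then $|\tau|\le C$ and $|\hat g(x)-g(x)|=|q(0)|\le|q|$. The weighted residuals are orthogonal to every affine function, and in particular to $q$. That is,
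\begin{equation}\label{eq:normal}
 S_x(q^2,1)=\bigl\{S_x(q,Z)-S_x(q\tau,1)\bigr\}+S_x(q,\widehat Z-Z).
\end{equation}
Let $p_0(u)=1+\|u\|^2$. We have $|q(u)|\le|q|\,p_0(u)$, and Taylor's theorem gives $|g(x+hu)-\tau(u)|\le Ch^2p_0(u)$ whenever $x+hu\in\T^d$. Since $w$ is bounded and $\int\kappa p_0^2<\infty$,
\[
 |I_x(q,gw)-I_x(q\tau,w)|\le Ch^2|q| .
\]
By \eqref{eq:compare}, the term in braces in \eqref{eq:normal} is thus at most $C(h^2+R)|q|$. The last term is at most $\eta|q|\,S_x(p_0,B)\le C\eta(\|b\|_\infty+R)|q|$. Together with \eqref{eq:lower}, this yields
\[
 (c-R)|q|^2\le C\bigl\{h^2+R+\eta(\|b\|_\infty+R)\bigr\}|q| .
\]
The event $R\le c/2$ does not involve $x$ and has probability tending to one. On it,
\[
 \|\hat g-g\|_\infty\le\frac{2C}c\bigl\{h^2+R+\eta(\|b\|_\infty+R)\bigr\}=O_p(1)\,(r+h^2+\eta).\qedhere
\]
\end{proof}

\section{More on the Dependence Conditions}\label{app:fewer}

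In this section, we show that Theorem \ref{thm:main} remains true if $1+|y_1|+|y_2|$ is deleted from (D2). That function served only to bound \eqref{eq:plug}. We may use instead
\[
 B_a=1+W_{ik}+W_{jl},\qquad W_{ik}=\|X_i-\mu\|_\infty+|\epsilon_{ik}|,\qquad \eta=\delta(1+\delta).
\]
It suffices to show that this $B$ has a profile, whatever the dependence among the curves.

First, $EW_{ik}^2<\infty$. Indeed, $\xi=X_i-\mu$ satisfies
\[
 E\{\xi(t)-\xi(s)\}^2=\int_s^t\!\!\int_s^t\partial_1\partial_2G\le C(t-s)^2 .
\]
By continuity and binary expansion of the time argument,
\[
 \|\xi\|_\infty\le|\xi(0)|+\sum_{n\ge0}\ \max_{0\le j<2^n}\bigl|\xi((j+1)2^{-n})-\xi(j2^{-n})\bigr| .
\]
The $n$th maximum has $L^2$ norm at most $(C2^n4^{-n})^{1/2}$, and these norms are summable.

Now put $b=w\,m^{-1}\sum_aB_a$, so that $E\|b\|_\infty=O(1)$. Condition on the curves, errors and counts. The $B_a$ are then fixed, and $mF_B(\omega)$ is the sum of the $M$ conditionally centered block sums. Two of these are conditionally independent unless their pairs share a location. A location belongs to at most four pairs, so each pair shares a location with at most eight pairs, itself included. By \eqref{eq:block},
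\[
 E|F_B(\omega)|^2\le 8Mm^{-2}\,E\nu^2\,\sup_aEB_a^2=O(1/m)
\]
uniformly in $\omega$. Hence $B$ has profile $b$, as required.

\end{document}
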